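# Sparse additive function decompositions: dimension-free linear convergence to the optimal basis transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of many variables may have a sparse additive decomposition only after an orthogonal change of coordinates. Ba, Melnyk, Wald and Steidl search for this transform by Riemannian gradient descent on a smoothed sparsity loss. They prove convergence to a global minimizer from a level set of unspecified size and leave linear convergence open. We show that linear convergence fails for some data, but holds for almost every family of at least $2d-2$ matrices. Our main theorem concerns functions whose Hessians span a rotated sparsity pattern of maximum degree $\Delta$. After orthonormalization of the Hessians, the relaxation is exact and the level set can be taken of height $c(\Delta+1)^{-2}$. The error eventually contracts by a factor $1-c/(\Delta+1)$ per step. Both bounds are independent of the dimension and of the smoothing parameter. Finally, we replace the exponential grid search by a polynomial algorithm that needs only $O((\Delta+1)^3)$ generic Hessians.

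## 1 Introduction

High-dimensional functions are often tractable because they are sums of terms with few variables each. The terms that can occur in the ANOVA or anchored decomposition [8] of $f$ are governed by its graph, in which $i\ne j$ are adjacent if $\partial_{i,j}f\not\equiv0$. This graph depends on the coordinates. Ba, Melnyk, Wald and Steidl [3] therefore ask for $U\in O(d)$ such that the graph of $f_U:=f(U\cdot)$ has the fewest edges.

After removing inactive variables and block diagonalizing the Hessians [11], they are left with symmetric matrices $B_1,\dots,B_N$. They minimize
$$
\ell_\varepsilon(U):=\sum_{i\ne j}\Big(\frac1N\sum_{n=1}^N(U^TB_nU)_{ij}^2+\varepsilon\Big)^{1/2}\tag{1}
$$
by Riemannian gradient descent,
$$
U^{(r+1)}:=\mathrm{QR}\big(U^{(r)}-\nu\operatorname{grad}\ell_\varepsilon(U^{(r)})\big).\tag{2}
$$
Here QR denotes the orthogonal factor, the triangular factor having a positive diagonal.

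Their main convergence result [3, Theorem 4.3] provides some $q^*>0$ with the following property. The level set $\{\ell_\varepsilon\le\min\ell_\varepsilon+q^*\}$ contains no critical points except global minimizers, and (2) converges to a global minimum when started in it with a small step size. The proof is by compactness and gives no estimate of $q^*$. Local linear convergence is left open, as is local convergence of the Landing algorithm [1]. The level set is reached by a grid search whose cost is exponential in $d^2$ [3, Corollary C.3].

In this paper, we strengthen this result in three ways.

- **Sparse functions.** Under a linear independence condition on the second derivatives, Theorem 3.1 identifies the minimizers of (1) with the edge minimizers. It gives a value of $q^*$, a step size and a linear rate that do not depend on $d$.
- **Arbitrary data.** Theorem 3.7 shows that linear convergence can fail, so some hypothesis is necessary. It also shows that linear convergence holds for almost all data if $N\ge2d-2$.
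- **Global search.** Theorem 4.1 computes the sparsifying transform in polynomial time from a number of generic Hessians that depends only on the maximum degree.

Linear rates under a Polyak–Łojasiewicz (PŁ) inequality are classical, and Sun, Chen, Garcia and Shahrampour [14] proved one for the Landing algorithm. The difficulty is to establish the inequality. Liu, Wu and So [10] did so for quadratic objectives. Rebjock and Boumal [13] showed that it is equivalent to quadratic growth for $C^2$ functions, on neighborhoods of unspecified size.

The symmetries of a sparsity pattern were determined by Draisma, Kuhnt and Zwiernik [5]. That a pattern is determined by its matrix space is known in several forms [9, 15]. Our Proposition 2.2 is a dimension-free stability version of these facts. Its proof and our algorithm adapt the passage from a matrix space to its quantum adjacency matrix [4, 12]. Diagonalizing a random element to split a space follows [11]. Proposition 4.2 is a sparse counterpart of the theorem of Klep and Špenko [7] that short words in generic matrices span all matrices.

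**Outline of the paper.** Section 2 determines the minimizers of the loss. Section 3 contains the convergence analysis, first for sparse functions and then for arbitrary data. Section 4 presents the algorithm, and the appendix proves the combinatorial statement behind it. We work in exact arithmetic and do not optimize absolute constants.

## 2 Function graphs and minimizers of the relaxed loss

Let $[d]:=\{1,\dots,d\}$, and let $\mathrm{Sym}(d)$ be the space of symmetric matrices with the Frobenius inner product. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. We work on $O(d)$. Since (1) is invariant under sign changes of columns, all results carry over to $SO(d)$.

Let $G=([d],\mathcal E)$ be a graph of maximum degree $\Delta$, and put $\delta:=\Delta+1$. Set $A_{ij}:=1$ if $i=j$ or $\{i,j\}\in\mathcal E$, and $A_{ij}:=0$ otherwise. Define
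$$
\mathcal N(i):=\{j:A_{ij}=1\},\qquad \mathcal S_G:=\{H\in\mathrm{Sym}(d):H_{ij}=0\text{ whenever }A_{ij}=0\}.
$$
We call $i$ and $j$ *twins* if $\mathcal N(i)=\mathcal N(j)$. Let $\mathcal Z_G$ be the group of orthogonal matrices that are block diagonal with respect to the twin classes. The corresponding blocks of $A$ are constant, so conjugation by $\mathcal Z_G$ preserves $\mathcal S_G$.

Let $f$ be a $C^2$ function on a ball around the origin.

**Assumption I:** The Hessians of $f$ span $R\,\mathcal S_GR^T$ for some graph $G$ and some $R\in O(d)$. The matrices $B_1,\dots,B_N$ form an orthogonal basis of this space with $\|B_n\|_F^2=2N$, and $0<\varepsilon\le1$.

The first condition says that $f_R$ has graph $G$ and that the derivatives $\partial_{i,j}f_R$ with $i\le j$ and $A_{ij}=1$ are linearly independent. In the random model of [3, Section 5.1], the span has this form almost surely if the pattern contains the diagonal and at least $d+|\mathcal E|$ matrices are drawn. Orthonormalization is the preprocessing used there, and the factor $2N$ only rescales $\varepsilon$ and the loss. As in those experiments, we keep the diagonals of the $B_n$.

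We impose Assumption I until the end of Subsection 3.1 and set
$$
\mathcal M:=\{RZP: Z\in\mathcal Z_G,\ P\text{ a permutation matrix}\}.
$$
Replacing $U$ by $R^TU$, we may assume that $R=I$.

For $U=(u_1,\dots,u_d)\in O(d)$, put $F_{ii}:=u_iu_i^T$ and $F_{ij}:=(u_iu_j^T+u_ju_i^T)/\sqrt2$ for $i\neq j$. The $F_{ij}$ with $i\le j$ form an orthonormal basis of $\mathrm{Sym}(d)$. Let $\Pi$ be the orthogonal projection onto $\mathcal S_G$. Then
$$
\ell_\varepsilon(U)=\sum_{i\ne j}\sqrt{p_{ij}+\varepsilon},\qquad p_{ij}:=\|\Pi F_{ij}\|_F^2\in[0,1].
$$
In particular, $\ell_\varepsilon(ZUP)=\ell_\varepsilon(U)$ for all $Z\in\mathcal Z_G$ and all permutation matrices $P$. Define
$$
h(p):=\sqrt{p+\varepsilon}-\sqrt\varepsilon,\qquad g(p):=h(p)-h(1)p,\qquad \gamma(U):=\ell_\varepsilon(U)-\ell_\varepsilon(R).
$$
The following identity writes $\gamma$ as a sum of nonnegative terms.

**Lemma 2.1.** For every $U\in O(d)$,
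$$
\gamma(U)=\sum_{i\ne j}g(p_{ij})+2h(1)\sum_i(1-p_{ii})\ \ge\ \frac1{24}\Big(\sum_{i<j}\min\{p_{ij},1-p_{ij}\}+\sum_i(1-p_{ii})\Big).
$$

*Proof.* We have $\sum_{i\le j}p_{ij}=\operatorname{tr}\Pi=d+|\mathcal E|$, and hence $\sum_{i\ne j}p_{ij}=2|\mathcal E|+2\sum_i(1-p_{ii})$. Together with $\ell_\varepsilon(I)=d(d-1)\sqrt\varepsilon+2|\mathcal E|h(1)$, this gives the identity.

Further, $g(0)=g(1)=0$ and $-g''(p)=\frac14(p+\varepsilon)^{-3/2}\ge\frac1{12}$ on $[0,1]$. Thus $g(p)\ge p(1-p)/24\ge\min\{p,1-p\}/48$. Since $h(1)\ge\sqrt2-1$, the inequality follows. ∎

Next we show that a small value of $\gamma$ forces $U$ to be close to $\mathcal M$, uniformly over all graphs.

**Proposition 2.2.** If $\gamma(U)<1/216$, then there are $Z\in\mathcal Z_G$ and a permutation matrix $P$ such that $Y:=ZUP-I$ satisfies
$$
\|Y\|_F^2\le432\,\gamma(U)\qquad\text{and}\qquad Y_{ij}=Y_{ji}\ \text{ for all twins } i,j.
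$$

*Proof.* Let $G'$ have the edges $\{i,j\}$ with $p_{ij}>1/2$, and define $A'$ from $G'$ as above. Let $\Pi'$ be the orthogonal projection onto $U\mathcal S_{G'}U^T=\operatorname{span}\{F_{ij}:A'_{ij}=1\}$. By Lemma 2.1,
$$
\|\Pi-\Pi'\|_F^2=\operatorname{tr}\Pi+\operatorname{tr}\Pi'-2\operatorname{tr}\Pi\Pi'=\sum_{i\le j}|p_{ij}-A'_{ij}|\le24\gamma(U).
$$
For an orthonormal basis $(K_s)$ of $\mathcal S_G$, the projection $\Pi$ has the entries
$$
T(a,b,a',b'):=\sum_s(K_s)_{ab}(K_s)_{a'b'}=\tfrac12A_{ab}\big(1_{a=a',\,b=b'}+1_{a=b',\,b=a'}\big).
$$
Consequently,
$$
Q(a,b,a',b'):=T(a,b,a',b')+T(a,b',a',b)-T(a,a',b,b')=A_{ab}\,1_{a=a',\,b=b'}.
$$
As an operator on $\mathbb R^d\otimes\mathbb R^d$, the tensor $Q$ has eigenvectors $e_a\otimes e_b$ with eigenvalues $A_{ab}$. Form $Q'$ from $\Pi'$ in the same way. Permutations of tensor indices commute with $U^{\otimes4}$, so $Q'$ has eigenvectors $u_i\otimes u_j$ with eigenvalues $A'_{ij}$. Expanding $Q-Q'$ in these two bases gives
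$$
\sum_{a,b,i,j}(A_{ab}-A'_{ij})^2U_{ai}^2U_{bj}^2=\|Q-Q'\|_F^2\le9\|\Pi-\Pi'\|_F^2\le216\gamma(U).\tag{3}
$$

The matrix $(U_{ai}^2)$ is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\pi$ with $\mathbb P(\pi(i)=a)=U_{ai}^2$. If $\sigma$ is an independent copy, the left side of (3) is the expectation of
$$
m(\pi,\sigma):=|\{(i,j):A_{\pi(i)\sigma(j)}\ne A'_{ij}\}|.
$$
Fix $\sigma$ with $\mathbb E_\pi m(\pi,\sigma)\le216\gamma(U)<1$. Then $m(\pi_0,\sigma)=0$ for some $\pi_0$. If $\pi(i)$ is not a twin of $\pi_0(i)$, row $i$ contributes at least one to $m(\pi,\sigma)$. Hence, after reordering the columns according to $\pi_0$, the squared entries of $U$ outside the diagonal twin blocks sum to at most $216\gamma(U)$.

By polar decomposition, a left factor $Z\in\mathcal Z_G$ makes these blocks symmetric and positive semidefinite. If $s_1,\dots,s_d\in[0,1]$ are their eigenvalues, then
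$$
\|Y\|_F^2=2\sum_k(1-s_k)\le2\sum_k(1-s_k^2)\le432\gamma(U).\qquad∎
$$

**Corollary 2.3.** The set $\mathcal M$ is the set of global minimizers of $\ell_\varepsilon$. It is also the set of all $U\in O(d)$ for which the graph of $f_U$ has the fewest edges.

*Proof.* We have $\gamma\ge0$. By invariance and Proposition 2.2, $\gamma$ vanishes exactly on $\mathcal M$.

If $G_U$ is the graph of $f_U$, then $\mathcal S_G\subseteq U\mathcal S_{G_U}U^T$, so $G_U$ has at least $|\mathcal E|$ edges. In case of equality the two spaces coincide. Then $p_{ij}\in\{0,1\}$ and $p_{ii}=1$, which gives $\gamma(U)=0$. Conversely, $G_U$ is isomorphic to $G$ for $U\in\mathcal M$. ∎

## 3 Convergence analysis of gradient descent

### 3.1 Functions with a sparse graph

We can now state the main result.

**Theorem 3.1.** There are absolute constants $c_1,c_2,c_3>0$ such that the following holds under Assumption I, with
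$$
q^*:=c_1(\Delta+1)^{-2}.
$$

i) Every $U\in O(d)$ with $\gamma:=\ell_\varepsilon(U)-\min\ell_\varepsilon\le q^*$ satisfies
$$
\|\operatorname{grad}\ell_\varepsilon(U)\|_F^2\ge c_2\frac{\gamma}{\gamma+\sqrt\varepsilon},\qquad \operatorname{dist}(U,\mathcal M)^2\lesssim\gamma(\gamma+\sqrt\varepsilon).
$$

ii) Let $\gamma_r:=\gamma(U^{(r)})$ for the iterates (2). If $\gamma_0\le q^*$ and $0<\nu\le c_3\sqrt\varepsilon/(\Delta+1)$, then
$$
\gamma_{r+1}\le\Big(1-\frac{c_2\nu}{2(\gamma_r+\sqrt\varepsilon)}\Big)\gamma_r,\qquad r\ge0.
$$
The iterates converge linearly to a matrix $U$ for which the graph of $f_U$ has the fewest edges.

iii) With the largest step size in ii), we have $\gamma_r\le\eta$ for a given $\eta\in(0,\frac12]$ after
$$
O\big((\Delta+1)(\gamma_0/\sqrt\varepsilon+\log(1/\eta))\big)
$$
steps, where the implied constant is absolute.

The proof requires three lemmas. Throughout, $0<\gamma=\gamma(U)\le c_1\delta^{-2}$ with $c_1$ sufficiently small. By invariance, we may assume that $U=I+Y$ with $Y$ as in Proposition 2.2. In particular, $\|Y\|_F\le1/2$.

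We first express $\gamma$ through residuals. For matrices $X,X'$ with columns $x_i,x_j'$, define the array $\beta(X,X')$ by
$$
\beta_{ij}(X,X'):=\kappa_{ij}\,\Pi_{ij}\big(x_ix_j'^T+x_j'x_i^T\big).
$$
Here $\kappa_{ii}:=1/2$ and $\kappa_{ij}:=1/\sqrt2$ for $i\ne j$. Further, $\Pi_{ij}:=\Pi$ if $A_{ij}=0$, and $\Pi_{ij}:=\mathrm{Id}-\Pi$ otherwise. Then $\beta(I,I)=0$. Put
$$
M:=\beta(U,U),\qquad t_{ij}:=\|M_{ij}\|_F^2=|p_{ij}-A_{ij}|.
$$
Lemma 2.1 becomes
$$
\gamma=\sum_{i,j}\psi_{ij}(t_{ij}),\qquad
\psi_{ij}(t):=\begin{cases}g(t),&A_{ij}=0,\\ g(1-t),&\{i,j\}\in\mathcal E,\\ 2h(1)t,&i=j.\end{cases}
$$
Each $\psi_{ij}$ is concave on $[0,1]$ and vanishes at zero. Since $t_{ij}\lesssim\|Y\|_F^2$, we may assume that $t_{ij}\le1/8$.

For $0\le t\le1/8$, the formula $h(1)=(\sqrt{1+\varepsilon}+\sqrt\varepsilon)^{-1}$ gives
$$
\frac{h(1)^2}{h'(t)^2}\le\frac{4t+4\varepsilon}{1+4\varepsilon}\le\frac9{10},\qquad
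\frac{h'(1-t)^2}{h(1)^2}\le\frac{2+4\varepsilon}{4-4t+4\varepsilon}\le\frac45.
$$
Set $\varepsilon_{ij}:=\varepsilon$ if $A_{ij}=0$, and $\varepsilon_{ij}:=1$ otherwise. On $[0,1/8]$ we obtain
$$
\psi_{ij}'(t)\asymp(t+\varepsilon_{ij})^{-1/2},\qquad \psi_{ij}(t)\asymp t\,(t+\varepsilon_{ij})^{-1/2}.\tag{4}
$$

Let $\|\cdot\|_s$ be the entrywise $\ell_s$ norm of a matrix. For an array of matrices, it denotes the $\ell_s$ norm of their Frobenius norms. We have $\|\beta_{ij}(X,X')\|_F\le2\|x_i\|\,\|x'_j\|$. If $A_{ij}=0$, then $\beta_{ij}(I,X)$ involves only the entries $X_{kj}$ with $k\in\mathcal N(i)$. Thus each entry of $X$ enters at most $2\delta$ of the $\beta_{ij}(I,X)$. With $\Lambda(X):=\beta(I,X)+\beta(X,I)$, it follows that
$$
\|\beta(X,X')\|_s\le2\|X\|_s\|X'\|_s,\qquad\|\Lambda(X)\|_s\lesssim\delta^{1/s}\|X\|_s,\qquad s=1,2.\tag{5}
$$

Finally, put $w_{ij}:=2\psi'_{ij}(t_{ij})M_{ij}$. For every tangent vector $X$ at $U$,
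$$
\langle\operatorname{grad}\ell_\varepsilon(U),X\rangle=\langle w,\beta(U,X)+\beta(X,U)\rangle.\tag{6}
$$
By (4), we have $\|w_{ij}\|_F^2\lesssim t_{ij}/(t_{ij}+\varepsilon_{ij})$ and
$$
\langle w,M\rangle\gtrsim\gamma,\qquad\|w\|_\infty\lesssim1,\qquad\|w\|_2^2\lesssim\gamma/\sqrt\varepsilon.\tag{7}
$$

The loss is quadratic in small residuals and linear in large ones. We capture both regimes by the $K$-functional from interpolation theory. If $\gamma>\sqrt\varepsilon$, let $\lambda:=(\gamma/\sqrt\varepsilon)^{1/2}>1$ and
$$
\|X\|_*:=\inf\{\|X^1\|_1+\lambda\|X^2\|_2:X=X^1+X^2\}
$$
for matrices and arrays. This norm is monotone in the sizes of the entries.

**Lemma 3.2.** We have $\|Y\|_2^2\lesssim\gamma(\gamma+\sqrt\varepsilon)$. If $\gamma>\sqrt\varepsilon$, then also $\|Y\|_*\lesssim\sqrt\delta\,\gamma$.

*Proof.* Let $A_{ij}=0$. For $k\in\mathcal N(i)$, the $(i,k)$ entry of $M_{ij}$ is $(U_{ii}U_{kj}+U_{ij}U_{ki})/\sqrt2$. Since $U_{ii}\ge1/2$, the choice $k=i$ shows that $U_{ij}^2\lesssim t_{ij}$. Using all $k\in\mathcal N(i)$ and $\|u_i\|=1$, we get
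$$
\sum_{k\in\mathcal N(i)}Y_{kj}^2\lesssim t_{ij}.\tag{8}
$$
Call $(k,j)$ *visible* if $\mathcal N(k)\not\subseteq\mathcal N(j)$, and let $Y^\circ$ consist of the visible entries of $Y$. Assign each visible pair $(k,j)$ to one pair $(i,j)$ with $i\in\mathcal N(k)\setminus\mathcal N(j)$. At most $\delta$ entries are assigned to $(i,j)$, and all of them occur in (8).

Split $Y^\circ=Y^1+Y^2$ according to whether the assigned pair has $t_{ij}>\varepsilon$ or $t_{ij}\le\varepsilon$. By (4), we have $\sqrt{t_{ij}}\lesssim\psi_{ij}(t_{ij})$ in the first case and $t_{ij}\lesssim\sqrt\varepsilon\,\psi_{ij}(t_{ij})$ in the second. Hence
$$
\|Y^1\|_1\lesssim\sqrt\delta\,\gamma,\qquad\|Y^1\|_2\lesssim\gamma,\qquad\|Y^2\|_2^2\lesssim\sqrt\varepsilon\,\gamma.\tag{9}
$$

If $(k,j)$ is not visible, then $A_{kj}=1$. Moreover, either $(j,k)$ is visible, or $k,j$ are twins and $Y_{kj}=Y_{jk}$. Since $Y+Y^T=-Y^TY$, every entry therefore satisfies
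$$
|Y_{kj}|\le|Y^\circ_{kj}|+|Y^\circ_{jk}|+A_{kj}\|y_k\|\,\|y_j\|.
$$
The last terms form a matrix whose $\ell_2$ norm is at most $\|Y\|_2^2\le\frac12\|Y\|_2$ and whose $\ell_1$ norm is at most $\delta\|Y\|_2^2$. Thus $\|Y\|_2\le4\|Y^\circ\|_2$, and (9) gives the first claim. For $\gamma>\sqrt\varepsilon$, we conclude that
$$
\|Y\|_*\le2\|Y^\circ\|_*+\delta\|Y\|_2^2\lesssim\sqrt\delta\,\gamma+\delta\gamma^2\lesssim\sqrt\delta\,\gamma.\qquad∎
$$

**Lemma 3.3.** We have $\|\operatorname{grad}\ell_\varepsilon(U)\|_F^2\gtrsim\gamma/(\gamma+\sqrt\varepsilon)$.

*Proof.* Consider the tangent vector $V:=\frac12U(U-U^T)=Y+\frac12Y^2$. Since $M=\Lambda(Y)+\beta(Y,Y)$, we have
$$
\beta(U,V)+\beta(V,U)=M+\Xi,\qquad \Xi:=\tfrac12\Lambda(Y^2)+\beta(Y,V)+\beta(V,Y)-\beta(Y,Y).
$$

Suppose first that $\gamma\le\sqrt\varepsilon$. By (5) and Lemma 3.2, $\|\Xi\|_2\lesssim\sqrt\delta\,\|Y\|_2^2\lesssim\sqrt\delta\,\gamma\sqrt\varepsilon$. Then (7) yields $|\langle w,\Xi\rangle|\lesssim\gamma\sqrt{\delta\gamma}$.

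Now suppose that $\gamma>\sqrt\varepsilon$. A bilinear map $b$ with $\|b(X,X')\|_s\le K\|X\|_s\|X'\|_s$ for $s=1,2$ also satisfies
$$
\|b(X,X')\|_*\le K\|X\|_*\|X'\|_*.
$$
Indeed, split both arguments, estimate $b(X^1,X'^1)$ in $\ell_1$ and the other three terms in $\ell_2$, and use $\|\cdot\|_2\le\|\cdot\|_1$ and $\lambda\ge1$. This applies to $\beta$ and to the matrix product. In addition, (5) gives $\|\Lambda(X)\|_*\lesssim\delta\|X\|_*$. Since $\|Y\|_*\lesssim1$, it follows from (7) and Lemma 3.2 that
$$
|\langle w,\Xi\rangle|\lesssim\|\Xi\|_*\lesssim\delta\|Y\|_*^2\lesssim\delta^2\gamma^2.
$$

In both cases, $|\langle w,\Xi\rangle|\le\frac12\langle w,M\rangle$ if $c_1$ is small enough. By (6) and (7), $\langle\operatorname{grad}\ell_\varepsilon(U),V\rangle\gtrsim\gamma$. The claim follows because $\|V\|_2^2\lesssim\gamma(\gamma+\sqrt\varepsilon)$. ∎

**Lemma 3.4.** Let $X$ be tangent at $U$ with $\|X\|_F\le1$, and let $U^+\in O(d)$ satisfy
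$$
\|U^+-U-X\|_F\le\|X\|_F^2.\tag{10}
$$
Then, with an absolute constant $C$,
$$
\gamma(U^+)\le\gamma(U)+\langle\operatorname{grad}\ell_\varepsilon(U),X\rangle+C\delta\varepsilon^{-1/2}\|X\|_F^2.
$$
Moreover, $U^+=\mathrm{QR}(U+X)$ satisfies (10) at every $U\in O(d)$.

*Proof.* Put $D:=U^+-U$ and $M^+:=\beta(U^+,U^+)$. By concavity of the $\psi_{ij}$ and (4),
$$
\gamma(U^+)-\gamma(U)\le\sum_{i,j}\psi'_{ij}(t_{ij})\big(\|M^+_{ij}\|_F^2-\|M_{ij}\|_F^2\big)\le\langle w,M^+-M\rangle+C\varepsilon^{-1/2}\|M^+-M\|_2^2.
$$
Here $M^+-M=\beta(U,D)+\beta(D,U)+\beta(D,D)$. By (5) and (10), this array has $\ell_2$ norm $O(\sqrt\delta\,\|X\|_F)$. It differs from $\beta(U,X)+\beta(X,U)$ by $O(\sqrt\delta\,\|X\|_F^2)$. The first claim now follows from (6) and $\|w\|_2\lesssim\varepsilon^{-1/2}$.

For the second claim, write $U+X=U^+T$ with $T$ upper triangular. Then $T^TT=I+X^TX$, and
$$
2\sum_i(T_{ii}-1)\ge2\sum_i\log T_{ii}=\log\det(I+X^TX)\ge\|X\|_F^2-\tfrac12\|X\|_F^4.
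$$
Hence
$$
\|U^+-U-X\|_F^2=\|T-I\|_F^2=\|X\|_F^2-2\sum_i(T_{ii}-1)\le\tfrac12\|X\|_F^4.\qquad∎
$$

*Proof of Theorem 3.1.* Part i) follows from Corollary 2.3 and Lemmas 3.2 and 3.3.

For ii), let $X:=-\nu\operatorname{grad}\ell_\varepsilon(U^{(r)})$. By (5)–(7), the gradient has norm $O(\sqrt\delta\,\varepsilon^{-1/4})$, so $\|X\|_F\le1$ for small $c_3$. Condition (10) is preserved by the normalization $U\mapsto ZUP$. For small $c_3$, Lemma 3.4 therefore gives
$$
\gamma_{r+1}\le\gamma_r-\tfrac\nu2\|\operatorname{grad}\ell_\varepsilon(U^{(r)})\|_F^2.\tag{11}
$$
The iterates thus stay in the level set, and i) yields the recursion. Further,
$$
\|U^{(r+1)}-U^{(r)}\|_F\le2\|X\|_F\le2\sqrt{2\nu\gamma_r},
$$
which decays geometrically. The limit lies in $\mathcal M$ and minimizes the number of edges by Corollary 2.3.

For iii), the recursion halves an upper bound $b$ on $\gamma_r$ within $O(\delta(1+b/\sqrt\varepsilon))$ steps. Summing over $b=2^{-k}\gamma_0\ge\eta$ finishes the proof. ∎

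**Remark 3.5.** The factor $1-c/\delta$, reached once $\gamma_r\le\sqrt\varepsilon$, has the best possible order. By (4), a rotation by a small angle $\tau$ in the coordinate plane $(a,b)$ has $\gamma\asymp|\mathcal N(a)\triangle\mathcal N(b)|\,\tau^2/\sqrt\varepsilon$. Let $G$ be the disjoint union of a path on three vertices and a complete graph on $\delta\ge3$ vertices. Then symmetric differences of size $1$ and of size at least $\delta$ both occur. So the Hessian has condition number $\gtrsim\delta$ on the normal space of $\mathcal M$.

Also, $q^*$ cannot grow with $d$. For the graph without edges, the rotation by $\pi/4$ in a coordinate plane is a critical point with $0<\gamma\le2$. We do not know the optimal dependence of $q^*$ on $\Delta$.

**Remark 3.6.** By [14, Theorem 3.6], the Landing algorithm with a small constant step converges locally linearly for a $C^2$ objective with Lipschitz gradient that satisfies a Riemannian PŁ inequality near its minimizers. Theorem 3.1 i) supplies this inequality, and a smooth cutoff of $\ell_\varepsilon$ far from $O(d)$ gives the Lipschitz condition. Hence, under Assumption I, the Landing algorithm converges locally linearly to $\mathcal M$.

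### 3.2 Arbitrary data

We now drop Assumption I and consider the generality of [3, Theorem 4.3].

**Theorem 3.7.** Let $\varepsilon>0$.

i) There are $B_1,\dots,B_4\in\mathrm{Sym}(4)$ with the following property. For every $\nu>0$, there are starting points arbitrarily close to a global minimizer for which $r^2\big(\ell_\varepsilon(U^{(r)})-\min\ell_\varepsilon\big)$ tends to a positive limit.

ii) Let $d\ge2$ and $N\ge2d-2$. For almost every $(B_n)\in\mathrm{Sym}(d)^N$, all critical points of $\ell_\varepsilon$ are nondegenerate. Consequently, for small $\nu$, iteration (2) converges linearly to a global minimizer on a level set of positive height.

*Proof.* i) By scaling the data, we may take $\varepsilon=1$. Put $v(\theta):=(\cos\theta,\sin\theta,0,0)^T$, $v_\pm:=v(\pm\pi/8)$ and $D:=\operatorname{diag}(0,0,1,-1)$. With parameters $a,b,m>0$, let
$$
B_1:=2\sqrt a\,(v_+e_3^T+e_3v_+^T),\qquad B_2:=2\sqrt a\,(v_-e_4^T+e_4v_-^T),
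$$
$$
B_3:=2\sqrt b\,\operatorname{diag}(1,-1,0,0),\qquad B_4:=2mD.
$$
In the basis $(e_1\pm e_2)/\sqrt2$, $(e_3\pm e_4)/\sqrt2$, all four matrices have zero diagonal, so the example also meets that convention of [3].

We first study the circle $U(\theta):=(v(\theta),v(\theta+\pi/2),e_3,e_4)$. Set $x:=\cos4\theta$, $\rho:=a/(2+a)$ and
$$
\Psi(z):=\sqrt{1+\sqrt z}+\sqrt{1-\sqrt z}=2-\tfrac14z-\tfrac5{64}z^2-\cdots.
$$
We use $\sqrt{1+a\cos^2t}+\sqrt{1+a\sin^2t}=\sqrt{1+a/2}\,\Psi(\rho^2\cos^22t)$ with $t=\theta\mp\pi/8$. This gives
$$
\tfrac12\ell_1(U(\theta))=\Phi(x):=1+\varphi_a(x)+\sqrt{1+b(1-x)/2},
$$
where
$$
\varphi_a(x):=\sqrt{1+a/2}\,\sum_\pm\Psi\Big(\tfrac{\rho^2}2\big(1\pm\sqrt{1-x^2}\big)\Big).
$$
In the Taylor expansion around $\rho^2/2$, the odd powers of $\sqrt{1-x^2}$ cancel. Hence, as $a\to0$,
$$
\varphi_a(x)=\text{const}+\tfrac5{128}\rho^4x^2+o(\rho^4)\qquad\text{in }C^2[-1,1].
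$$
Choose $b:=4\varphi_a'(1)$, which is positive and of order $\rho^4$. Then $\Phi'(1)=0$, and the last summand of $\Phi$ has second derivative $O(\rho^8)$. Fix $a$ so small that $\Phi''>0$ on $[-1,1]$. Then $\theta=0$ minimizes the loss on the circle, and
$$
\ell_1(U(\theta))=\ell_1(I)+\kappa\theta^4+O(\theta^6),\qquad\kappa>0.
$$

Next we choose $m$ so that $I$ is a global minimizer. Let $\mathcal T:=\{U:U^TDU\text{ is diagonal}\}$. This compact submanifold consists of the $U(\theta)$ up to signed permutations of the columns. Let $\tilde\ell$ be the loss for $m=0$, which agrees with $\ell_1$ on $\mathcal T$.

Both losses are invariant under $U\mapsto SUS$ for $S=\operatorname{diag}(1,1,\pm1,\pm1)$, and under signed column permutations. Their gradients on $\mathcal T$ are therefore tangent to $\mathcal T$. Taylor's formula gives
$$
\tilde\ell(U)\ge\ell_1(I)-C\operatorname{dist}(U,\mathcal T)^2.
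$$
On the other hand, for $m\ge1$,
$$
\ell_1(U)-\tilde\ell(U)\ge c\,m\sum_{i\ne j}(U^TDU)_{ij}^2\ge c'm\operatorname{dist}(U,\mathcal T)^2,
$$
with $C,c,c'>0$ independent of $m$. The last inequality holds because the off-diagonal part of $U^TDU$ vanishes exactly on $\mathcal T$, and its differential is injective on the normal spaces. For large $m$, the matrix $I$ is thus a global minimizer.

Finally, $\|U'(\theta)\|_F^2=2$ and $\mathrm{QR}(U(\theta)+sU'(\theta))=U(\theta+\arctan s)$. So (2) stays on the circle and reads
$$
\theta_{r+1}=\theta_r-2\nu\kappa\theta_r^3+O(\theta_r^5).
$$
For small $\theta_0>0$, the sequence decreases to zero and $\theta_{r+1}^{-2}-\theta_r^{-2}\to4\nu\kappa$. Hence $r\theta_r^2\to(4\nu\kappa)^{-1}$, which proves i).

ii) Let $\mathcal O$ be the set of tuples with $\operatorname{span}\{x,B_1x,\dots,B_Nx\}=\mathbb R^d$ for every unit vector $x$. It is open by compactness. For fixed $x$, the projections of the $B_nx$ onto $x^\perp$ form an arbitrary $(d-1)\times N$ matrix. Rank deficiency of this matrix has codimension $N-d+2$, which exceeds the dimension $d-1$ of the sphere. So the complement of $\mathcal O$ is a semialgebraic null set.

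Consider the map sending $(B,U)\in\mathcal O\times O(d)$ to the functional $\Omega\mapsto\frac{d}{dt}\ell_\varepsilon(Ue^{t\Omega})|_{t=0}$ on skew-symmetric matrices. We claim that its derivative in $B$ is surjective. By conjugation, assume $U=I$, and let $\Omega$ annihilate the range.

Write $s_{ij}>0$ for the summands in (1). The gradient of the loss with respect to $B_n$ is $\frac1NUK_nU^T$, where $K_n$ has zero diagonal and off-diagonal entries $(U^TB_nU)_{ij}/s_{ij}$. Its derivative along $e^{t\Omega}$ vanishes, so
$$
\Omega K_n-K_n\Omega+\dot K_n=0.
$$
The diagonal entries give $\sum_{k\ne i}\Omega_{ik}(B_n)_{ki}/s_{ik}=0$ for all $i$ and $n$. Thus $\sum_{k\ne i}(\Omega_{ik}/s_{ik})e_k$ is orthogonal to $e_i$ and to every $B_ne_i$. By the definition of $\mathcal O$, we get $\Omega=0$.

By parametric transversality [6, Section 2.3], zero is a regular value of the map in $U$ for almost every $B$. This means that all critical points are nondegenerate. There are then finitely many global minimizers, and a PŁ inequality holds near each of them. By compactness, it holds on a level set of positive height. Taylor's formula and (10) give the decrease (11) for small $\nu$, and linear convergence follows as in Theorem 3.1. ∎

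## 4 Basis transforms without grid search

We return to Hessians $H_1,\dots,H_N\in R\,\mathcal S_GR^T$ with unknown $R$ and $G$. They need not span this space, which would require $N\ge d+|\mathcal E|$. Instead, we use their products. From now on, $\delta\ge\max\{2,\Delta+1\}$ is a known integer.

Let $\mathcal W_k$ be the span of all products of at most $k$ of the $H_n$, including $I$. The chain stabilizes at $\mathcal W_\infty:=\mathcal W_{d^2}$. Fix $X\in\mathrm{Sym}(d)$. For a subspace $\mathcal C\subseteq\mathbb R^d$ with orthogonal projection $P$, define
$$
\Gamma_k(\mathcal C):=\sum_sK_sXK_s^T\quad(2\le k\le\infty),\qquad
\Gamma_1(\mathcal C):=P\sum_s\big(2K_sXK_s-\langle K_s,X\rangle K_s\big)P.
$$
For $k\ge2$, the $K_s$ form an orthonormal basis of $P\mathcal W_k$. For $k=1$, they form an orthonormal basis of $\operatorname{span}\{H_n-(I-P)H_n(I-P):n\in[N]\}$. The sums do not depend on the choice of basis. To *$k$-split* $\mathcal C$ means to replace it by the eigenspaces of $\Gamma_k(\mathcal C)|_{\mathcal C}$.

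> **Algorithm 1** (Successive splitting)
>
> **Input:** Hessians $H_1,\dots,H_N$ and the bound $\delta$.
> 1. Draw a Gaussian matrix $X\in\mathrm{Sym}(d)$ and $\infty$-split $\mathbb R^d$.
> 2. For each resulting space, of dimension $n$, run through the integers $k\ge2$ with $\delta^k<n$ in decreasing order, and $k$-split all its current pieces.
> 3. $1$-split all pieces.
>
> **Output:** A matrix $U$ whose columns are orthonormal bases of the pieces.

**Theorem 4.1.** Let $N\ge2^{24}\delta^3$. For almost every $(H_n)\in(R\,\mathcal S_GR^T)^N$, Algorithm 1 returns an element of $\mathcal M$ with probability one. The number of arithmetic operations and symmetric eigendecompositions is bounded by a polynomial in $d$ and $N$ that does not depend on $\delta$.

The algorithm commutes with conjugation, so we again take $R=I$. Let $\mathcal N_k(i)$ be the ball of radius $k$ around $i$ in $G$, so that $|\mathcal N_k(i)|\le\delta^k$. For $C\subseteq[d]$, let $P_C$ be the projection onto the coordinate space $\mathbb R^C$. We always have
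$$
P_C\mathcal W_k\subseteq\mathcal L(C,k):=\operatorname{span}\{e_ie_j^T:i\in C,\ j\in\mathcal N_k(i)\}.
$$

**Proposition 4.2.** Let $k\ge2$ and $N\ge2^{24}\delta^3$. Suppose that $|C|\le\delta^{k+1}$ and that $C$ lies in a connected component with more than $\delta^k$ vertices. Then $P_C\mathcal W_k=\mathcal L(C,k)$ for some $(H_n)\in\mathcal S_G^N$.

The proof is given in Appendix A.

*Proof of Theorem 4.1.* Each of the following equalities holds for at least one tuple.

- $P_C\mathcal W_k=\mathcal L(C,k)$ for $(C,k)$ as in Proposition 4.2.
- $\mathcal W_\infty=\mathcal L([d],\infty)$. Take $H_1$ diagonal with distinct entries and $H_2=A$.
- For $|C|\le\delta^2$, the space defining $\Gamma_1(\mathbb R^C)$ equals $\{H\in\mathcal S_G:H_{ij}=0\text{ for }i,j\notin C\}$. Indeed, the latter has dimension at most $\delta^3\le N$.

Each equality is guaranteed by the nonvanishing of a minor that is polynomial in the data. There are finitely many of them, so all hold for almost every tuple.

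For such a tuple, we evaluate $\Gamma_k$ in the standard bases. For $k\ge2$, the element $e_ie_j^T$ contributes $X_{jj}e_ie_i^T$. For $k=1$, the element $(e_ie_j^T+e_je_i^T)/\sqrt2$ contributes $X_{jj}e_ie_i^T+X_{ii}e_je_j^T$ before projection, and $e_ie_i^T$ contributes $X_{ii}e_ie_i^T$. In all three situations,
$$
\Gamma_k(\mathbb R^C)=\sum_{i\in C}\Big(\sum_{j\in\mathcal N_k(i)}X_{jj}\Big)e_ie_i^T.
$$
Almost surely, different index sets give different sums. So $k$-splitting divides $C$ into classes of vertices with the same ball $\mathcal N_k(i)$. Such a class lies in that ball and has at most $\delta^k$ elements. Moreover, equal balls of radius $k$ imply equal balls of every larger radius.

Step 1 thus produces the connected components. In Step 2, the first value of $k$ satisfies $n\le\delta^{k+1}$. By induction, every piece has at most $\delta^{k+1}$ elements when it is $k$-split. Before Step 3, all pieces are unions of twin classes and have at most $\delta^2$ elements. Step 3 returns the twin classes, so $U\in\mathcal M$.

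The algorithm performs $O(d^2)$ eigendecompositions and $O(d^2)$ orthonormalizations of $O(Nd^2)$ matrices each. This gives the bound on the cost. ∎

**Remark 4.3.** If the $H_n$ already span $R\,\mathcal S_GR^T$, the same computation shows that a single $1$-splitting of $\mathbb R^d$ gives an element of $\mathcal M$. By Theorem 3.1, any approximation of it with $\gamma\le q^*$ is refined linearly by (2). We have not estimated the sensitivity of Algorithm 1 to noise in the Hessians.

## Appendix A: Proof of Proposition 4.2

We label the edges so that each required matrix unit is produced by exactly one walk.

**Types and labels.** Attach twelve loops to every vertex, and call edges and loops *links*. By Vizing's theorem, the edges can be given $\delta$ *types* such that incident edges have different types. Give the loops at each vertex twelve further types, one each. A walk is then determined by its word of types and its position at any one time. In particular, two different walks with the same type word are never at the same vertex at the same time.

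Put $K:=2^{21}$ and $q:=K\delta^2$. Give each link an independent uniform *label* in $[q]$. For each type and label, take the adjacency matrix of the links carrying them, where a loop gives a diagonal entry one. These are $(\delta+12)q\le2^{24}\delta^3$ matrices in $\mathcal S_G$. The remaining $H_n$ are set to zero. An entry of a product of these matrices counts the walks with the corresponding types and labels.

**Selected walks.** For $i\in C$ and $j$ at distance $l\le k$ from $i$, select a walk $\omega_{ij}$ of length $k$ as follows.

(a) If $12(l+1)\ge k$, follow a shortest path to $j$ and insert $k-l$ distinct loops. Mark all $k$ steps.

(b) Otherwise, $k>12$ and $l<k/12$. Put $a:=\lfloor k/12\rfloor$. The component is larger than $\mathcal N_k(i)$, so some shortest path of length $a$ starts at $i$. Follow it while inserting $k-2a-l$ distinct loops, return along it, and take a shortest path to $j$. Mark the loop steps, of which there are at least $3k/4$.

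Loops are inserted as early as possible and in a fixed order of types. Their times and types then depend only on $l$. The marked steps of a walk use distinct links.

For each selected walk $\omega$ and each other walk $\omega'$ that starts in $C$ and has the same type word, consider the *bad event* that their labels agree at every step. If no bad event occurs, $P_C$ times the product belonging to $\omega_{ij}$ equals $e_ie_j^T$, and the proposition follows.

**Probabilities.** If $\omega$ and $\omega'$ share no link, the bad event has probability at most $q^{-k}$ in case (a) and at most $q^{-3k/4}$ in case (b).

In general, the two walks can use the same link at the same step only by crossing an edge in opposite directions. In case (a), this happens at most once. To see this, let $v_0,\dots,v_l$ be the shortest path, and suppose it happens at its $s$-th and $s'$-th edges, $s<s'$. Between these steps, $\omega'$ moves from $v_{s-1}$ to $v_{s'}$ using $s'-s-1$ edges. This is impossible, since these vertices have distance $s'-s+1$.

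If $m$ distinct links must each have the label of some other link, there are at least $\lceil m/2\rceil$ independent equations. Hence every bad event has probability at most $q^{-\lfloor k/2\rfloor}$ in case (a) and at most $q^{-3k/8}$ in case (b).

**Counting.** Fix a link $e$. To list the bad events involving $e$, choose the value of $l$, which of the two walks uses $e$, the step, and the direction. This gives at most $4k(k+1)$ choices.

Then choose the type word. In case (a), there are at most $\delta^{k-1}$ possibilities, because for $l=k$ one letter is fixed by $e$. In case (b), there are at most $\delta^{a+l}\le\delta^{k/6}$.

One of the walks is now determined. There are at most $|C|\le\delta^{k+1}$ choices for the other. At most $2k^2$ of them share a link with the first, since such a walk is determined by that link, a step and a direction.

Using $\lfloor k/2\rfloor\ge\max\{(k-1)/2,\,k/3\}$, we obtain in case (a)
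$$
\delta^{k-1}\big(\delta^{k+1}q^{-k}+2k^2q^{-\lfloor k/2\rfloor}\big)\le3k^2K^{-k/3},
$$
and in case (b)
$$
\delta^{k/6}\big(\delta^{k+1}q^{-3k/4}+2k^2q^{-3k/8}\big)\le3k^2K^{-k/3}.
$$
A bad event involves at most $2k$ links. The probabilities of all bad events sharing a link with it, including itself, therefore sum to at most
$$
24k^4(k+1)\,128^{-k}\le\tfrac14,\qquad k\ge2.
$$

The Lovász local lemma [2, Lemma 5.1.1] states that all events can be avoided if there are $x_E\in[0,1)$ with $\mathbb P(E)\le x_E\prod_{E'\sim E}(1-x_{E'})$. Here the product runs over the other events that share a label variable with $E$. For $x_E:=2\,\mathbb P(E)$, the product is at least $1/2$, so the condition holds. ∎
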